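\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\lk}{\bm{\lambda}^{(k)}}
\newcommand{\lbar}{\overline{\bm{\lambda}}}
\newcommand{\ebar}{\overline{e}_N}
\newcommand{\emea}{e_{\widehat{\bm{\mu}}}}
\newcommand{\emed}{e_{\widehat{\bm{m}}}}
\newcommand{\E}{\widehat{\mathbb{E}}}

\begin{document}
\title{Upper and Lower Bounds on the Number of Edges of Fr\'echet Mean and Median Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Upper and Lower Bounds for Fr\'echet Mean and Median Graphs}
\institute{}
\maketitle

\begin{abstract}
Fr\'echet mean and median graphs summarize a sample of $N$ graphs on $n$ vertices. Ferguson and Meyer bounded their number of edges in terms of the average number of edges $\ebar$ in the sample. We improve these bounds. For the adjacency spectral pseudometric, we replace $9\ebar$ with the optimal bound $2\ebar$ for the mean, and with $(1+\sqrt2)\ebar$ for the median, for which $2\ebar$ is false. For the Hamming mean, we remove the variance term and obtain the optimal bound $2\ebar$. We also determine, up to absolute constants, how many edges spectral averaging can lose. If each graph has $M$ edges, the least possible number of edges of a mean or median has order $M/\min\{N,\,1+\ln M,\,n^2/M\}$, for all $n$, $N$ and $M$.
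\keywords{Fr\'echet mean and median graphs \and graph spectra \and medoid}
\end{abstract}

\section{Introduction}
Let $\cG$ be the set of simple graphs on $\{1,\ldots,n\}$, where $n\ge2$, and let $d$ be a metric or pseudometric on $\cG$. A sample $G^{(1)},\ldots,G^{(N)}$, with repetitions allowed, has two standard notions of center \cite{frechet}.

\begin{definition}
A sample Fr\'echet mean graph is a minimizer of $\widehat F_2$ over $\cG$, and a sample Fr\'echet median graph is a minimizer of $\widehat F_1$ over $\cG$, where
\[
\widehat F_2(G)=\frac1N\sum_{k=1}^N d^2(G,G^{(k)}),\qquad
\widehat F_1(G)=\frac1N\sum_{k=1}^N d(G,G^{(k)}).
\]
\end{definition}
There may be several minimizers, and our bounds apply to each of them.

Ginestet et al.\ \cite{ginestet} asked whether an average of sparse networks must be sparse. Ferguson and Meyer \cite[Theorem~1]{fm} answered by comparing the numbers of edges $\emea$ and $\emed$ of a mean and a median with the sample mean $\ebar$ and standard deviation $\sigma_N(e)$ of the number of edges. Their bounds are listed below, and we know of no later improvement for arbitrary samples. Related work describes the mean of specific random graph models, for the Hamming distance \cite{meyer} and for a Laplacian distance \cite{feng}, or approximates spectral means of large graphs \cite{fm2}.

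\subsection{Our main contributions}
Theorem~\ref{thm:upper} improves three of the four bounds of \cite{fm}. The fourth was already optimal.
\begin{center}
\renewcommand{\arraystretch}{1.2}\setlength{\tabcolsep}{7pt}
\begin{tabular}{lccc}
\hline
 & Bound in \cite{fm} & Theorem~\ref{thm:upper} & Attained by a sample\\ \hline
Hamming median & $2\ebar$ & $2\ebar$ & $2\ebar$\\
Hamming mean & $2\ebar+\sigma_N(e)/\sqrt2$ & $2\ebar$ & $2\ebar$\\
Spectral mean & $9\ebar$ & $2\ebar$ & $2\ebar$\\
Spectral median & $9\ebar$ & $(1+\sqrt2)\ebar$ & $\frac{27}{13}\ebar$\\ \hline
\end{tabular}
\end{center}
The last row rests on a sharp inequality in Euclidean space: a medoid (a data point with the least total distance to the data) lies within $2^{1/4}$ standard deviations of the mean. This is an analogue of the mean--median inequality of Hotelling and Solomons \cite{hs}, whose constant is $1$.

To say that edge density is inherited, one also needs a lower bound, and none is proved in \cite{fm}. For the Hamming distance there is none, since the mean of sparse random graphs can be empty \cite{meyer}. For the spectral pseudometric, Theorem~\ref{thm:lower} gives a lower bound that has the optimal order for every number of vertices, number of edges and sample size.

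\section{Preliminaries and Notations}
A graph with adjacency matrix $\bA$ has $e(\bA)$ edges and spectrum $\bl(\bA)=(\lambda_1,\ldots,\lambda_n)$, listed in nonincreasing order. The set of spectra of graphs in $\cG$ is denoted by $\Lambda$. We write $e_k$ and $\lk$ for the number of edges and the spectrum of $G^{(k)}$, and set
\[
\ebar=\frac1N\sum_{k=1}^N e_k,\qquad \lbar=\frac1N\sum_{k=1}^N\lk .
\]
The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $t_+=\max\{t,0\}$. A \emph{matching} is a graph of maximum degree at most one.

The entries of a spectrum sum to zero, and
\begin{equation}\label{eq:norms}
\|\bl(\bA)\|_1\le 2e(\bA)=\|\bl(\bA)\|^2 .
\end{equation}
This well-known inequality follows by splitting $\bA$ into single edges, each of trace norm $2$. Two adjacent edges have trace norm $2\sqrt2<4$, so equality holds exactly for matchings. We also use the following classical results; see \cite{bh,hj} for the first four.
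\begin{enumerate}
\item[(a)] We have $\lambda_1\ge 2e(\bA)/n$, and $\lambda_1\le1$ only for matchings. If there is an edge, then $\lambda_n\le-1$.
\item[(b)] (Interlacing.) If $\bl'$ is the spectrum of an induced subgraph on $n'$ vertices, then $\lambda_i\ge\lambda'_i$ and $\lambda_{n+1-i}\le\lambda'_{n'+1-i}$ for $i\le n'$.
\item[(c)] (Hoffman--Wielandt.) $\|\bl(\bA)-\bl(\bA')\|\le\|\bA-\bA'\|_F$.
\item[(d)] (Von Neumann.) Real square matrices of equal size satisfy $\operatorname{tr}(P^TQ)\le\sum_i s_i(P)s_i(Q)$, where $s_1\ge s_2\ge\cdots$ are the singular values.
\item[(e)] (Schoenberg \cite{schoenberg}.) For points $Y_1,\ldots,Y_N$ of a Euclidean space, the matrix with entries $\|Y_k\|+\|Y_l\|-\|Y_k-Y_l\|$ is positive semidefinite.
\end{enumerate}

\subsection{Distances between graphs}
\begin{definition}
The Hamming distance and the adjacency spectral pseudometric are
\[
d_H(\bA,\bA')=\sum_{i<j}|a_{ij}-a'_{ij}|,\qquad
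d_\lambda(\bA,\bA')=\|\bl(\bA)-\bl(\bA')\| .
\]
\end{definition}
Means and medians for $d_\lambda$ are called \emph{spectral}.

\section{Main Results}
We begin with the upper bounds, which need no assumption on the sample.

\begin{theorem}\label{thm:upper}
Let $\emea$ and $\emed$ be the numbers of edges of any Fr\'echet mean and any Fr\'echet median of a sample in $\cG$. For the Hamming distance,
\[
\emea\le2\ebar\quad\text{and}\quad\emed\le2\ebar .
\]
For the adjacency spectral pseudometric,
\[
\emea\le2\ebar\quad\text{and}\quad\emed\le(1+\sqrt2)\,\ebar .
\]
None of the three constants $2$ can be lowered, and $1+\sqrt2$ cannot be replaced with a number smaller than $27/13$.
\end{theorem}
\begin{proof}
The bounds are Lemmata~\ref{lem:hamming}, \ref{lem:mean} and~\ref{lem:median}. The examples are in Remark~\ref{rem:hamming}, Lemma~\ref{lem:equality} and Remark~\ref{rem:triangle}. \qed
\end{proof}

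\begin{remark}
We do not determine the best constant for the spectral median. The theorem places it between $2.076$ and $2.415$, so it is strictly larger than the other three.
\end{remark}

\begin{remark}
Two steps in the arXiv version of \cite{fm} do not hold as written. The second inequality in (38) there fails when $\sigma_N(e)=0<\ebar$, and Lemma~9 there fails for two graphs with equally many edges and different spectra. We use neither step.
\end{remark}

Next we ask how few edges a spectral mean or median can have. The two numerical constants below have not been optimized.

\begin{theorem}\label{thm:lower}
Let $N\ge1$ and $1\le M\le\binom n2$ be integers, and set
\[
L=\min\{N,\ 1+\ln M,\ n^2/M\}.
\]
\begin{enumerate}
\item[(i)] If each of $G^{(1)},\ldots,G^{(N)}$ has at least $M$ edges, then every spectral mean and every spectral median has at least $10^{-6}M/L$ edges, and at most $2\max_k e_k$ edges.
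\item[(ii)] There is a sample of $N$ graphs in $\cG$, each with exactly $M$ edges, for which every spectral mean and every spectral median has at most $10^4M/L$ edges.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Lemma~\ref{lem:lower}. For (ii), if $L<8$, take $N$ copies of one graph with $M$ edges. If $L\ge8$, take the sample of Lemma~\ref{lem:sample}. By Lemma~\ref{lem:small}, its means and medians have at most $18\cdot512\,M/L<10^4M/L$ edges. \qed
\end{proof}

In \cite{fm}, a graph is called sparse if it has $o(n^2)$ and $\omega(n)$ edges, and Corollary~1 there asserts that both properties pass to means and medians. The first does, by Theorem~\ref{thm:upper}. The second needs a stronger hypothesis, which we can now identify exactly.

\begin{corollary}
Let $N$ and $M$ depend on $n$, and let $n\to\infty$. The spectral means of all samples of $N$ graphs with at least $M$ edges each have $\omega(n)$ edges if and only if
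\[
M=\omega\big(n\min\{N,\ln n\}\big).
\]
The same holds for spectral medians.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:lower}, either property is equivalent to $M/(nL)\to\infty$. Put $L'=\min\{N,\ln n\}$. Since $L\le3L'$ for $n\ge3$, the condition is sufficient. Conversely, suppose that $M\le CnL'$ along a subsequence. If $M\le n$, then $M/(nL)\le1$. If $M>n$ and $n$ is large, then both $1+\ln M$ and $n^2/M$ exceed $\ln n$, so $L\ge L'$ and $M/(nL)\le C$. \qed
\end{proof}

\section{Proofs of the main results}
Each proof compares a minimizer with suitable competitors. For the Hamming mean, the empty graph suffices (Subsection~\ref{sec:hamming}). For the spectral upper bounds, we use the graphs of the sample (Subsections~\ref{sec:mean} and~\ref{sec:median}). For the lower bound, we construct a competitor that is substantially better than the empty graph (Subsection~\ref{sec:lower}). Subsection~\ref{sec:sharp} shows that the lower bound has the right order.

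\subsection{The mean and median graphs for the Hamming distance}\label{sec:hamming}
\begin{lemma}\label{lem:hamming}
If $d=d_H$, then $\emed\le2\ebar$ and $\emea\le2\ebar$.
\end{lemma}
\begin{remark}\label{rem:hamming}
Both bounds are attained. Take two edge-disjoint graphs with $M$ edges each. The distances from any graph to these two add up to at least $2M$. Their union is at distance $M$ from each, so it is both a median and a mean, and it has $2M$ edges.
\end{remark}
\begin{proof}
For the median we repeat the argument of \cite{fm}. Each edge of a median lies in at least $N/2$ sample graphs, since otherwise deleting it lowers $\widehat F_1$. Hence $N\emed/2\le N\ebar$.

A mean is at distance at least $|\emea-e_k|$ from $G^{(k)}$, and the empty graph is at distance $e_k$. Therefore $\sum_k(\emea-e_k)^2\le\sum_k e_k^2$, that is, $\emea^2\le2\emea\ebar$. \qed
\end{proof}

\subsection{The mean graphs for the adjacency spectral pseudometric}\label{sec:mean}
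It is useful to allow weights $p_k\ge0$ with $\sum_kp_k=1$. Put $z=\sum_kp_k\lk$ and $V=\sum_kp_k\|\lk-z\|^2$. For every $h\in\R^n$,
\begin{equation}\label{eq:var}
\sum_kp_k\|h-\lk\|^2=\|h-z\|^2+V .
\end{equation}
In particular, the spectra of the mean graphs are the points of $\Lambda$ nearest to $\lbar$. The next lemma compares such a point with a randomly chosen data point, a standard device in clustering (see, e.g., \cite{inaba}).

\begin{lemma}\label{lem:mean}
If $x$ is a point of $\Lambda$ nearest to $z$, then $\frac12\|x\|^2\le2\sum_kp_ke_k$. In particular, a spectral mean satisfies $\emea\le2\ebar$.
\end{lemma}
\begin{proof}
We have $\|x-z\|\le\|\lk-z\|$ for each $k$, so $\|x-z\|^2\le V$. Thus
\begin{equation}\label{eq:chain}
\|x\|\le\|z\|+\|x-z\|\le\|z\|+\sqrt V\le\sqrt{2(\|z\|^2+V)} .
\end{equation}
Taking $h=0$ in (\ref{eq:var}) gives $\|z\|^2+V=2\sum_kp_ke_k$. \qed
\end{proof}

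The samples that attain this bound can be described completely.

\begin{lemma}\label{lem:equality}
Suppose that $\ebar>0$. Some spectral mean has $2\ebar$ edges if and only if half of the sample graphs are empty and the other half are matchings of a common size.
\end{lemma}
\begin{proof}
Consider such a sample, and let $x$ be the spectrum of the matchings. Then $\lbar=x/2$ has entries in $[-\frac12,\frac12]$. By (\ref{eq:norms}), every $h\in\Lambda$ satisfies
\[
\|h-\lbar\|^2-\|\lbar\|^2=\|h\|^2-2\langle h,\lbar\rangle\ge\|h\|^2-\|h\|_1\ge0 .
\]
The left side vanishes at $h=x$. So the matchings are means, and they have $2\ebar$ edges.

Conversely, let $x$ be the spectrum of a mean with $2\ebar$ edges. Equality in (\ref{eq:chain}) forces $x=2\lbar$ and $\|\lbar\|^2=\ebar$. The spectrum $(1,0,\ldots,0,-1)$ of a single edge is then at distance at least $\|\lbar\|$ from $\lbar$, which gives $x_1-x_n\le2$. By (a), the mean is a matching. Consequently
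\[
2\ebar=\langle x,\lbar\rangle\le\frac1N\sum_k\|\lk\|_1\le2\ebar ,
\]
so each $G^{(k)}$ is a matching. For $i\le n/2$, the $i$th entry of $\lbar$ is therefore the proportion of indices $k$ with $e_k\ge i$. As $\lbar=x/2$, this proportion is $1/2$ for $i\le\emea$ and $0$ for larger $i$. \qed
\end{proof}

\subsection{The median graphs for the adjacency spectral pseudometric}\label{sec:median}
The median has no decomposition like (\ref{eq:var}). We use the following inequality instead. It applies in particular when $x$ is a medoid.

\begin{lemma}\label{lem:medoid}
Let $Y_1,\ldots,Y_N$ be points of a Euclidean space, with mean $\overline Y$ and variance $V=\frac1N\sum_k\|Y_k-\overline Y\|^2$. Suppose that a point $x$ satisfies
\[
\sum_l\|x-Y_l\|\le\sum_l\|Y_k-Y_l\|\qquad\text{for every }k .
\]
Then $\|x-\overline Y\|^2\le\sqrt2\,V$.
\end{lemma}
\begin{remark}
No smaller constant works in all dimensions. For large $N$, let $J=\lfloor N/\sqrt2\rfloor$. Put $N-J$ points at $x=0$, and take $J$ unit vectors at mutual distance $D=(2J-N)/(J-1)$. The hypothesis holds with equality. As $N\to\infty$, we have $D\to2-\sqrt2$, so $\|\overline Y\|^2\to\sqrt2-1$ and $V\to1-1/\sqrt2$. The ratio tends to $\sqrt2$.
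\end{remark}
\begin{proof}
Translate so that $x=0$. We write $\E[f]$ or $\bar f$ for $\frac1N\sum_kf_k$. Define
\[
r_k=\|Y_k\|,\quad K_{kl}=r_k+r_l-\|Y_k-Y_l\|,\quad g_k=\frac1N\sum_lK_{kl},\quad s_k=r_k-g_k .
\]
The hypothesis says that $s_k\ge0$. The triangle inequality gives $0\le K_{kl}\le2r_l$, so
\begin{equation}\label{eq:g}
0\le g_k\le2\bar r=2(\bar s+\bar g).
\end{equation}
Squaring $\|Y_k-Y_l\|=r_k+r_l-K_{kl}$ yields
\[
\langle Y_k,Y_l\rangle=(r_k+r_l)K_{kl}-\tfrac12K_{kl}^2-r_kr_l .
\]
Put $\kappa=\|K\|_F/N$ and average over $k$ and $l$:
\begin{equation}\label{eq:identity}
\|\overline Y\|^2=2\E[rg]-\tfrac12\kappa^2-\bar r^2 .
\end{equation}
By (e), $K$ is positive semidefinite, and hence so is $\|K\|_FK-K^2$. Evaluating the latter form at the all-ones vector gives $\E[g^2]\le\kappa\bar g$. It follows that $\sqrt2\,\E[g^2]\le\frac12\kappa^2+\bar g^2$.

Let $\theta=2-\sqrt2$. Substituting the last inequality in (\ref{eq:identity}), and using $r=g+s$, we obtain
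\begin{align}
\|\overline Y\|^2-\theta\,\E[r^2]
&\le\E\big[2rg-\sqrt2g^2-\theta r^2\big]+\bar g^2-\bar r^2\notag\\
&=\theta\,\E\big[\sqrt2sg-s^2\big]-\bar s(\bar s+2\bar g).\label{eq:slack}
\end{align}
We claim that (\ref{eq:slack}) is at most zero. If $\bar s\le\bar g$, then (\ref{eq:g}) and $\E[s^2]\ge\bar s^2$ give
\[
\theta\,\E[\sqrt2sg-s^2]\le\theta\bar s\big((2\sqrt2-1)\bar s+2\sqrt2\bar g\big)
\le\bar s(1.1\bar s+1.7\bar g)\le\bar s(\bar s+2\bar g).
\]
If $\bar s>\bar g$, we use $\sqrt2s_kg_k-s_k^2\le g_k^2/2\le\bar rg_k$ to get
\[
\theta\,\E[\sqrt2sg-s^2]\le\bar r\bar g\le\bar r\bar s\le\bar s(\bar s+2\bar g).
\]
This proves the claim. Therefore $\|\overline Y\|^2\le\theta\,\E[r^2]=\theta(\|\overline Y\|^2+V)$, and the lemma follows because $\theta/(1-\theta)=\sqrt2$. \qed
\end{proof}

\begin{lemma}\label{lem:median}
A spectral median satisfies $\emed\le(1+\sqrt2)\ebar$.
\end{lemma}
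\begin{remark}\label{rem:triangle}
The bound $2\ebar$ fails for every $n\ge3$. Take four triangles, four empty graphs and one single edge, padded with isolated vertices, so that $\ebar=13/9$. Let $x=(2,0,\ldots,0,-1,-1)$ and $y=(1,0,\ldots,0,-1)$. A graph with spectrum $h$ has
\[
9\widehat F_1=4\|h\|+4\|h-x\|+\|h-y\| .
\]
The triangle and the empty graph both give $4\sqrt6+\sqrt2<11.22$. A graph with one edge, or with at least four, gives at least $8\sqrt2>11.31$. Every other graph is bipartite with $\|h\|\ge2$. For such a graph $h_1+h_n=0$, so $\|h-x\|\ge1/\sqrt2$, and also $\|h-y\|\ge2-\sqrt2$. It thus gives at least $10+\sqrt2>11.41$. Hence the triangle is a median, and it has $3=\frac{27}{13}\ebar$ edges.
\end{remark}
\begin{proof}
The spectrum $x$ of a median satisfies the hypothesis of Lemma~\ref{lem:medoid} with $Y_k=\lk$. By the Cauchy--Schwarz inequality,
\[
2\emed=\|x\|^2\le\big(\|\lbar\|+2^{1/4}\sqrt V\big)^2\le(1+\sqrt2)\big(\|\lbar\|^2+V\big).
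\]
The last factor equals $2\ebar$. \qed
\end{proof}

For the lower bound, we reduce medians to weighted means. The weights are those of Weiszfeld's algorithm \cite{weiszfeld}.

\begin{lemma}\label{lem:weights}
The spectrum $x$ of a spectral median is a point of $\Lambda$ nearest to some convex combination of $\bl^{(1)},\ldots,\bl^{(N)}$.
\end{lemma}
\begin{proof}
Let $r_k=\|x-\lk\|$. If some $r_k$ is zero, take the combination $\lk$. Otherwise, for every $h\in\Lambda$,
\[
\sum_k\frac{\|h-\lk\|^2}{r_k}\ge\sum_k\big(2\|h-\lk\|-r_k\big)\ge\sum_kr_k=\sum_k\frac{\|x-\lk\|^2}{r_k}.
\]
Now apply (\ref{eq:var}) with $p_k$ proportional to $1/r_k$. \qed
\end{proof}

\subsection{A lower bound on the number of edges when $d=d_\lambda$}\label{sec:lower}
Let $\nu=\lfloor n/2\rfloor$. For a nonincreasing vector $z\in\R^n$ with sum zero, define
\[
\delta_i(z)=z_i-z_{n+1-i}\quad(1\le i\le\nu),\qquad
B(z)=\Big(\sum_{i=1}^\nu(\delta_i(z)-1)_+^2\Big)^{1/2}.
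\]
The vector $\delta(z)$ is nonnegative and nonincreasing, and it depends linearly on $z$. We will show that $B(z)$ is large for every convex combination $z$ of the sample spectra, and that a nearest spectrum to $z$ has norm at least a constant times $B(z)$.

\begin{lemma}\label{lem:fold}
For $z$ as above and $x\in\Lambda$,
\[
\|z\|^2\le\|\delta(z)\|^2\le2\|z\|^2
\quad\text{and}\quad
\langle x,z\rangle\le\|x\|^2+\|x\|B(z).
\]
\end{lemma}
\begin{proof}
Let $c=z_{\nu+1}$, so that $\delta_i(z)=|z_i-c|+|z_{n+1-i}-c|$. Then $\|\delta(z)\|^2\ge\sum_j(z_j-c)^2=\|z\|^2+nc^2$. The bound $\|\delta(z)\|^2\le2\|z\|^2$ is immediate. Since $x$ has sum zero,
\[
\langle x,z\rangle=\sum_jx_j(z_j-c)\le\sum_{i=1}^\nu\max\{|x_i|,|x_{n+1-i}|\}\,\delta_i(z)\le\|x\|_1+\|x\|B(z).
\]
We conclude with (\ref{eq:norms}). \qed
\end{proof}

\begin{lemma}\label{lem:B}
Suppose that $e_k\ge M$ for all $k$, and let $L$ be as in Theorem~\ref{thm:lower}. Every convex combination $z$ of the sample spectra satisfies $B(z)^2\ge M/(6L)$.
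\end{lemma}
\begin{proof}
Let $\ell=\min\{M,\nu\}$, and let $y^{(k)}\in\R^\ell$ consist of the first $\ell$ entries of $\delta(\lk)$. The endpoints of any $M$ edges of $G^{(k)}$ induce a subgraph with at least $M$ edges on $n'$ vertices, where $\lfloor n'/2\rfloor\le\ell$. Interlacing, and Lemma~\ref{lem:fold} applied to this subgraph, give $\|y^{(k)}\|^2\ge2M$.

We build one test vector $w$ that works for all $k$. Put $u^{(k)}=y^{(k)}/\|y^{(k)}\|$, $W_0=0$, and
\[
W_i=\max_k\sum_{j\le i}u^{(k)}_j,\qquad w_i=W_i-W_{i-1}\qquad(1\le i\le\ell).
\]
Each $u^{(k)}$ is a nonnegative nonincreasing unit vector, so $0\le w_i\le\max_ku_i^{(k)}\le i^{-1/2}$. Hence
\[
\|w\|^2\le\min\{N,1+\ln M\},\qquad\sum_iw_i=W_\ell\le\sqrt\ell\le\sqrt M .
\]
The partial sums of $w$ dominate those of $u^{(k)}$. Summation by parts therefore gives $\langle y^{(k)},w\rangle\ge\langle y^{(k)},u^{(k)}\rangle\ge\sqrt{2M}$. Taking the convex combination,
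\[
B(z)\|w\|\ge\sum_{i\le\ell}(\delta_i(z)-1)w_i\ge(\sqrt2-1)\sqrt M .
\]
As $(\sqrt2-1)^2>1/6$, we get $B(z)^2\ge M/(6\min\{N,1+\ln M\})$. Finally, (a) gives $\delta_1(z)\ge2M/n+1$, so we also have $B(z)^2\ge4M^2/n^2$. \qed
\end{proof}

We now construct the competitor. Matrices of Hadamard type are a familiar source of graphs whose spectra have a large $\ell_1$ norm (compare \cite{km}). Here we combine many orders of such matrices, so as to follow the whole profile of $\delta(z)$ with only $n$ vertices.

\begin{lemma}\label{lem:gain}
For every $z$ in the convex hull of $\Lambda$,
\[
\Gamma:=\max_{h\in\Lambda}\big(2\langle h,z\rangle-\|h\|^2\big)\ge\frac{B(z)^2}{100}.
\]
\end{lemma}
\begin{proof}
Write $y=\delta(z)$. A matrix $P\in\{0,1\}^{\nu\times\nu}$ with $|P|$ ones defines a bipartite graph in $\cG$, with an extra isolated vertex if $n$ is odd. Its eigenvalues are $\pm s_i(P)$, together with a zero if $n$ is odd. Thus
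\begin{equation}\label{eq:bip}
\Gamma\ge2\sum_is_i(P)y_i-2|P| .
\end{equation}
Taking $P$ diagonal, with ones where $y_i>1$, gives $\Gamma\ge2\sum_i(y_i-1)_+$. Hence
\begin{equation}\label{eq:smallentries}
\sum_{i:\,y_i\le12}(y_i-1)_+^2\le\tfrac{11}2\,\Gamma .
\end{equation}
This finishes the proof if $y_1\le12$. Assume that $y_1>12$. Since $y_1\le2(n-1)$, we have $\nu\ge4$, and Lemma~\ref{lem:fold} gives $\|y\|^2\le2n(n-1)\le9\nu^2$.

Let $I=\{i\le\nu/2:y_i>12\}$, an initial segment of the indices. Choose integer powers of two $D\ge1$ and $\tau_i\ge1$, for $i\in I$, such that
\[
\frac\nu8<D\le\frac\nu4,\qquad\frac{y_i^2}{288}<\tau_i\le\frac{y_i^2}{144},
\]
and put $D_i=\min\{\tau_i,D\}$.

For a power of two $j$, the Sylvester--Hadamard matrix of order $j$ has entries $\pm1$ and orthogonal rows, and at least half of each row consists of $+1$'s. For each such $j\le D$, let $n_j=|\{i\in I:D_i=j\}|$ and take $\lceil n_j/j\rceil$ copies of this matrix. The direct sum of all these copies has order at most
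\[
\sum_j(n_j+j)\le\nu/2+2D\le\nu .
\]
Assign to each $i\in I$ its own row of the direct sum, taken from a block of order $D_i$. Form a matrix $Q$ in which this row is repeated $\tau_i/D_i$ times. The number of rows of $Q$ is at most
\[
|I|+\frac1D\sum_{i\in I}\tau_i\le\frac\nu2+\frac8\nu\cdot\frac{9\nu^2}{144}=\nu .
\]
We can therefore pad $Q$ with zeros to size $\nu\times\nu$.

The assigned rows are orthogonal and have squared norms $D_i$. So the nonzero singular values of $Q$ are $\sqrt{\tau_i}\le y_i/12$, for $i\in I$. Let $P$ be the indicator matrix of the $+1$ entries of $Q$. Then $|P|\ge\frac12\sum_{i\in I}\tau_i$, and (d) gives
\[
|P|=\operatorname{tr}(P^TQ)\le\frac1{12}\sum_is_i(P)y_i .
\]
By (\ref{eq:bip}),
\begin{equation}\label{eq:largeentries}
\Gamma\ge22|P|\ge\frac{11}{288}\sum_{i\in I}y_i^2 .
\end{equation}
Since $y$ is nonincreasing and $\nu\le3\lfloor\nu/2\rfloor$, the indices $i\le\nu/2$ contribute at least a third of $B(z)^2$. Now (\ref{eq:smallentries}) and (\ref{eq:largeentries}) give $B(z)^2\le3\big(\frac{11}2+\frac{288}{11}\big)\Gamma\le100\,\Gamma$. \qed
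\end{proof}

\begin{lemma}\label{lem:lower}
If $e_k\ge M$ for all $k$, then the number of edges of any spectral mean or median lies between $10^{-6}M/L$ and $2\max_ke_k$.
\end{lemma}
\begin{proof}
By (\ref{eq:var}) or Lemma~\ref{lem:weights}, its spectrum $x$ is a point of $\Lambda$ nearest to a convex combination $z$ of the sample spectra. Lemma~\ref{lem:mean} gives the upper bound.

A nearest point attains the maximum in Lemma~\ref{lem:gain}. Together with Lemma~\ref{lem:fold}, this yields
\[
\frac{B(z)^2}{100}\le2\langle x,z\rangle-\|x\|^2\le\|x\|^2+2\|x\|B(z).
\]
Because $201^{-2}+2/201<1/100$, it follows that $\|x\|\ge B(z)/201$. By Lemma~\ref{lem:B}, the number of edges is $\frac12\|x\|^2\ge M/(12\cdot201^2L)\ge10^{-6}M/L$. \qed
\end{proof}

\subsection{Samples whose mean and median graphs have few edges}\label{sec:sharp}
We first show that it is enough to make the mean spectrum short.

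\begin{lemma}\label{lem:small}
If $e_k=M\ge1$ for all $k$, then every spectral mean or median has at most $18\|\lbar\|^2$ edges.
\end{lemma}
\begin{proof}
Let $x$ be its spectrum and $X=\|x\|$. We must show that $X\le6\|\lbar\|$. For a mean, comparison with the empty graph gives $\|x-\lbar\|\le\|\lbar\|$, so $X\le2\|\lbar\|$.

For a median, put $R=\sqrt{2M}$, $r_k=\|x-\lk\|$ and $\alpha_k=\langle x,\lk\rangle/R$. Two nonincreasing vectors with sum zero have a nonnegative inner product, by Chebyshev's sum inequality. So $0\le\alpha_k\le X$. Lemma~\ref{lem:median} gives $X\le2R$, and hence $r_k\le3R$. From $r_k^2=(R-\alpha_k)^2+X^2-\alpha_k^2$ we get $r_k\ge|R-\alpha_k|$ and
\[
X^2-X\alpha_k\le(r_k+R-\alpha_k)(r_k-R+\alpha_k)\le4R(r_k-R+\alpha_k).
\]
Comparison with the empty graph shows that the average of the $r_k$ is at most $R$. Averaging over $k$, we obtain $X^2\le(X+4R)\langle x,\lbar\rangle/R\le6X\|\lbar\|$. \qed
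\end{proof}

To shorten the mean spectrum, we use graphs whose spectra are nearly flat and whose ranks grow geometrically. They come from the classical construction of generalized Hadamard matrices from finite fields \cite{drake}.

\begin{lemma}\label{lem:sample}
Let $n,N,M,L$ be as in Theorem~\ref{thm:lower}, with $L\ge8$. There is a sample of $N$ graphs in $\cG$, each with $M$ edges, such that $\|\lbar\|^2\le512M/L$.
\end{lemma}
\begin{proof}
Choose $q=2^b$ with $L/8<q\le L/4$. Then $q\ge2$, and
\[
N\ge4q,\qquad\sqrt{Mq}\le n/2,\qquad M\ge\exp(4q-1)\ge q^54^q .
\]
For $a\in\{b,\ldots,b+q-1\}$, let $t_a=\lfloor2^{-a}\sqrt{M/q}\rfloor$. The last inequality above gives $t_a\ge q$, so
\begin{equation}\label{eq:t}
(1-1/q)\sqrt{M/q}\le2^at_a\le\sqrt{M/q}.
\end{equation}

Fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F_{2^a}\to\mathbb F_2^b$. Let $P_a$ be the $0/1$ matrix with rows and columns indexed by $\mathbb F_{2^a}\times\mathbb F_2^b$, whose entry at $((\xi,u),(\eta,v))$ is $1$ exactly when $u+v=\pi(\xi\eta)$. This entry equals
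\[
\frac1q\sum_\chi\chi(u)\chi(v)\chi(\pi(\xi\eta)),
\]
where $\chi$ runs over the characters of $\mathbb F_2^b$. So $P_a$ is orthogonally similar to the direct sum of the $q$ matrices $C_\chi=[\chi(\pi(\xi\eta))]_{\xi,\eta}$. The trivial character gives the all-ones matrix. For the other characters, $\chi\circ\pi$ is a nontrivial additive character of the field, so $C_\chi C_\chi^T$ is $2^a$ times the identity. The nonzero singular values of $P_a$ are therefore $2^a$, once, and $2^{a/2}$, with multiplicity $(q-1)2^a$.

Replace each entry of $P_a$ with a constant $t_a\times t_a$ block, which multiplies these singular values by $t_a$. The resulting bipartite graph has $q2^at_a\le n/2$ vertices on each side. It has $q(2^at_a)^2$ edges, a number between $M-2M/q$ and $M$ by (\ref{eq:t}). Add isolated vertices, and then arbitrary edges, to obtain a graph in $\cG$ with exactly $M$ edges. Call its adjacency matrix $\bA_a$.

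Let $\rho_a=(q-1)2^a+1\le q2^a$. Let $f_a\in\R^n$ have its first $\rho_a$ entries equal to $t_a2^{a/2}$, its last $\rho_a$ entries equal to $-t_a2^{a/2}$, and zeros elsewhere. Before edges are added, the spectrum differs from $f_a$ only in its first and last entries, each by at most $\sqrt{M/q}$. By (c), the added edges move the spectrum by at most $2\sqrt{M/q}$. Thus
\[
\|\bl(\bA_a)-f_a\|\le4\sqrt{M/q}.
\]
Moreover, (\ref{eq:t}) gives
\[
\langle f_a,f_{a'}\rangle\le2q\,2^{\min\{a,a'\}}\cdot\frac Mq\,2^{-(a+a')/2}=2M\,2^{-|a-a'|/2}.
\]

Form the sample by using each of these $q$ graphs $\lfloor N/q\rfloor$ or $\lceil N/q\rceil$ times. Their proportions satisfy $p_a\le1/q+1/N\le5/(4q)$. Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$,
\[
\Big\|\sum_ap_af_a\Big\|^2\le\frac5{4q}\cdot2M\cdot6=\frac{15M}q .
\]
Hence $\|\lbar\|\le(\sqrt{15}+4)\sqrt{M/q}$, and $\|\lbar\|^2\le64M/q\le512M/L$. \qed
\end{proof}

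\end{document}
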